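\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\JJ}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[On the global stability of the SUCPA-map]
{On the Global Stability of the SUCPA-map:\\
a short proof for any number of classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the convergence of the SUCPA calibration
algorithm. Hansen, Vera, Estienne, Ferrer and Piantanida showed that, with two
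classes, the fixed points of the associated non-hyperbolic map form one straight
line and every orbit converges to a point of it. We obtain both statements for
any number of classes, with an explicit geometric rate. The ratios between two
consecutive exponentiated iterates are confined to an interval which contains
$1$ and whose length shrinks by a fixed factor at each step, so the increments
of the orbit are summable. Since SUCPA is an instance of Sinkhorn's algorithm,
the statements also follow from known theorems on matrix scaling. The
contribution is the proof, which uses none of those theorems and needs no
derivatives, compactness argument, projective metric or previously constructed
fixed point.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

An iterative algorithm is a difference equation, and its convergence from every
input is a global stability property of the map being iterated. When the map
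commutes with a continuous group of translations, its fixed points come in whole
families. One must then show two things: that each orbit approaches the family,
and that it does not drift along it forever.

\subsection{A non-hyperbolic map and its fixed points}

This is the situation of the map derived from SUCPA (Semi Unsupervised
Calibration through Prior Adaptation), an algorithm proposed in \cite{sucpa} to
adjust the scores of a $K$-class classifier to known class proportions. Its
dynamics were studied by Hansen et al.\ \cite{Hansen}. Their main result
\cite[Theorems 4.1 and 4.2]{Hansen} says that, for $K=2$, the fixed points form
a single line of slope $1$ and each orbit converges to one of them. The case
$K>2$ is posed there as Conjectures 2.3 and 3.3.

Their proof has three stages. The fixed line is first located by means of two
auxiliary functions. Next, the parallel lines are shown to move monotonically
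towards it, which requires differentiating a quotient and symmetrizing a double
sum. Finally, an argument on slopes is used to exclude the drift along the line.

In this work the three stages are replaced by one estimate, valid for all $K$:
the increments of an orbit are bounded by a geometric sequence. The orbit
therefore converges, and the fixed point appears as its limit.

\subsection{SUCPA as a matrix scaling algorithm}

One step of SUCPA rescales the rows of a positive matrix to have sum $1$, and
then its columns to have prescribed sums. This is Sinkhorn's algorithm
\cite{Sinkhorn64,Sinkhorn67}, and in exponential coordinates the map is Menon's
operator \cite{Menon}; see \cite{Idel} for a survey. The conjectures of
\cite{Hansen} are thus consequences of known results, and a new proof has to be
compared with the proofs of these as well. The closest ones are of three kinds.

The first, due to Franklin and Lorenz \cite{FL} (see \cite[Section 9.4]{Peyre}
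for a recent account), applies Birkhoff's contraction theorem \cite{Birkhoff}
for Hilbert's projective metric. It gives a better rate than ours. However, a
self-contained version has to construct that metric and prove Birkhoff's
theorem, and the contraction concerns rays, so the drift still has to be
treated. The second is variational. Berman \cite[Proposition 2.7 and
Theorem 2.8]{Berman} obtains existence by compactness, uniqueness by strict
convexity, then convergence modulo constants by a decreasing functional, and
finally convergence of the iterates themselves. The third is based on averaging.
Sinkhorn's original argument \cite{Sinkhorn64} follows the extreme row and
column sums, and needs a separate lower bound for the entries of all the
rescaled matrices. More recently, Akyildiz, Del Moral and M\'iguez \cite{ADM}
use contraction coefficients of the Markov kernels produced by the iteration,
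and express the iterates as sums of geometrically decaying increments.

Our argument is closest to the third kind, and its ingredients are classical.
Lemma \ref{lem:shrink} is a form of Hopf's oscillation inequality
\cite{Hopf,EN} with a crude constant. It is proved by subtracting a common
minorant from the rows of a matrix, a device that goes back to Markov and
Doeblin (see \cite{Seneta}). Lemma \ref{lem:balance} rests on the balance
identity of \cite[Lemma 3.8]{Hansen}. The simplification comes from the way they
are combined. The minorant is chosen to follow the current iterate, so the
contraction factor is uniform and no a priori bound on the orbit is needed. The
inequality is then applied to two consecutive, unnormalized iterates, so
existence, attraction and absence of drift are settled together. Both lemmas are
proved below, and no result of the cited works is assumed.

\smallskip

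Section \ref{sec:map} defines the map, and Section \ref{sec:properties} contains
the two lemmas. The main results are stated and proved in Section
\ref{sec:main}. Section \ref{sec:examples} works out some examples, and Section
\ref{sec:conclusions} concludes. The whole proof of the main results consists of
Section \ref{sec:properties} and the first two proofs of Section
\ref{sec:proofs}.

\section{The SUCPA-map}\label{sec:map}

We keep the hypotheses and the notation of \cite{Hansen}.

\begin{defn}
Let $K\ge2$, let $N_1,\dots,N_K$ be positive integers with sum $N$, and let
$\PP\in\mathbb{R}^{N\times K}$ have positive entries and row sums equal to $1$.
The \emph{SUCPA-map} $\ff=[f_1,\dots,f_K]:\mathbb{R}^K\to\mathbb{R}^K$ is given
by
\begin{equation}\label{eq:f}
f_k(\bb)=-\log\left(\frac1{N_k}\sum_{i=1}^N
\frac{P_{i,k}}{\sum_{j=1}^KP_{i,j}e^{\beta_j}}\right),\qquad 1\le k\le K.
\end{equation}
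\end{defn}

\begin{defn}
The \emph{orbit} of an initial condition (i.c.) $\bb^{[0]}\in\mathbb{R}^K$ is
the sequence defined by $\bb^{[t+1]}=\ff(\bb^{[t]})$. Its \emph{increments} are
$\Delta_k(t)=\beta_k^{[t+1]}-\beta_k^{[t]}$, and its \emph{$\omega$-limit set}
$\omega(\bb^{[0]})$ is the set of its subsequential limits.
\end{defn}

In the coordinates $u_k=e^{\beta_k}$, the map $\ff$ becomes the map $\TT$ of
$(0,\infty)^K$ with components
\begin{equation}\label{eq:T}
T_k(\uu)=N_k\left(\sum_{i=1}^N\frac{P_{i,k}}{(\PP\uu)_i}\right)^{-1}.
\end{equation}
Inequalities between vectors are read componentwise. We write
$\one=[1,\dots,1]$ and
\[
|\uu|=u_1+\dots+u_K,\qquad p=\min_{i,k}P_{i,k}\in(0,1).
\]

\section{General properties of the SUCPA-map}\label{sec:properties}

\subsection{Ratios between two points}

The first property is that $\TT$ shrinks any interval containing all the ratios
$v_k/u_k$.

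\begin{lemma}\label{lem:shrink}
Let $\uu,\vv\in(0,\infty)^K$ satisfy $a\uu\le\vv\le b\uu$, with $0<a\le b$. Then
\[
a'\,\TT(\uu)\le\TT(\vv)\le b'\,\TT(\uu)
\]
for an interval $[a',b']\subset[a,b]$ of length $(1-p)(b-a)$.
\end{lemma}

\begin{proof}
Let $r=|\vv|/|\uu|\in[a,b]$, and take $a'=(1-p)a+pr$ and $b'=(1-p)b+pr$. Fix
$i$. Since $(\PP\uu)_i\le|\uu|$, the numbers $P_{i,j}-p\,(\PP\uu)_i/|\uu|$ are
non-negative. Multiplying $au_j\le v_j\le bu_j$ by them and adding over $j$
gives
\[
a(1-p)(\PP\uu)_i\ \le\ (\PP\vv)_i-pr\,(\PP\uu)_i\ \le\ b(1-p)(\PP\uu)_i .
\]
That is, $a'(\PP\uu)_i\le(\PP\vv)_i\le b'(\PP\uu)_i$ for every $i$. By
\eqref{eq:T}, $T_k(\vv)$ is increasing and homogeneous of degree one as a
function of $\PP\vv$, and the claim follows.
\end{proof}

\subsection{Balance of the increments}

The second property is that, for a point and its image, such an interval must
contain $1$.

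\begin{lemma}\label{lem:balance}
If $\uu\in(0,\infty)^K$ and $a\uu\le\TT(\uu)\le b\uu$, then $a\le1\le b$.
\end{lemma}

\begin{proof}
By \eqref{eq:T},
\[
\sum_{k=1}^KN_k\frac{u_k}{T_k(\uu)}
=\sum_{i=1}^N\sum_{k=1}^K\frac{P_{i,k}u_k}{(\PP\uu)_i}=N=\sum_{k=1}^KN_k ,
\]
so the ratios $T_k(\uu)/u_k$ are neither all above $1$ nor all below $1$.
\end{proof}

\section{The case of any number of classes}\label{sec:main}

\subsection{Main results}

Throughout this section, $\ff$ is the map \eqref{eq:f} and $K\ge2$ is arbitrary.

\subsubsection{About the convergence}

\begin{thm}\label{thm:line}
The set of fixed points of $\ff$ is exactly one straight line $\mathcal S$, with
direction $\one$.
\end{thm}

\begin{thm}\label{thm:conv}
The orbit of every i.c.\ $\bb^{[0]}\in\mathbb{R}^K$ converges to a fixed point
$\bb^*$ of $\ff$. In particular, $\omega(\bb^{[0]})=\{\bb^*\}$. Moreover, for
all $t\ge0$,
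\begin{equation}\label{eq:rate}
\|\bb^{[t]}-\bb^*\|_\infty\le\frac Cp\,(1-p)^t,
\qquad\text{where}\quad C=\max_{k,\ell}e^{\Delta_k(0)-\Delta_\ell(0)}-1 .
\end{equation}
\end{thm}

For $K=2$, a line with direction $\one$ is
$\{[\lambda,\lambda+x]:\lambda\in\mathbb{R}\}$ for a unique intercept $x$, so we
recover Theorems 4.1 and 4.2 of \cite{Hansen}. For $K>2$, we obtain Conjectures
3.3 and 2.3 of that work. Stability in the sense of Lyapunov comes at no extra
cost.

\begin{coro}\label{coro:stable}
Every $\|\cdot\|_\infty$-ball centered at a fixed point is mapped into itself by
$\ff$. Hence each fixed point is Lyapunov stable, and the set $\mathcal S$ is
globally asymptotically stable.
\end{coro}

\subsubsection{About the Jacobian matrix}

The linearization plays no role in the results above. We describe it only to
recover the local picture of \cite[Lemma 4.3]{Hansen} as well. This spectral
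structure is known for Sinkhorn's algorithm \cite{Knight,Qu}.

\begin{lemma}\label{lem:jacobian}
Let $\JJ$ be the Jacobian matrix of $\ff$ at a fixed point. Then:
\begin{itemize}
\item[(i)] $\JJ$ does not depend on the fixed point, and $\JJ\one=\one$.
\item[(ii)] The hyperplane $E^s=\{\zz:\sum_kN_kz_k=0\}$ has a basis of
eigenvectors of $\JJ$, with eigenvalues in $[0,1-p]$.
\end{itemize}
In particular, for $K=2$ the second eigenvector is $[N_2,-N_1]$.
\end{lemma}

\subsection{Proofs of the main results}\label{sec:proofs}

We begin with the convergence, because it supplies the fixed point needed in
Theorem \ref{thm:line}.

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Let $u_k^{[t]}=e^{\beta_k^{[t]}}$, and let $a_0$ and $b_0$ be the least and the
greatest of the ratios $u_k^{[1]}/u_k^{[0]}$, so that $C=(b_0-a_0)/a_0$.
Applying Lemma \ref{lem:shrink} repeatedly, we obtain nested intervals
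$[a_t,b_t]$ with
\[
a_t\uu^{[t]}\le\uu^{[t+1]}\le b_t\uu^{[t]},\qquad b_t-a_t=(1-p)^t(b_0-a_0).
\]
The interval $[a_t,b_t]$ contains every $e^{\Delta_k(t)}$, and by Lemma
\ref{lem:balance} it also contains $1$. As $a_t\ge a_0$,
\[
|\Delta_k(t)|\le\log\frac{b_t}{a_t}\le\frac{b_t-a_t}{a_t}\le C(1-p)^t .
\]
Thus the increments are absolutely summable, $\bb^{[t]}$ converges to some
$\bb^*\in\mathbb{R}^K$, and summing the tail gives \eqref{eq:rate}. Since $\ff$
is continuous, $\ff(\bb^*)=\bb^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
By Theorem \ref{thm:conv}, $\TT$ has a fixed point $\uu$, and by \eqref{eq:T}
its positive multiples are fixed too. Let $\vv$ be any fixed point, and let $a$
and $b$ be the least and the greatest of the ratios $v_k/u_k$. Lemma
\ref{lem:shrink} places these same ratios in an interval of length
$(1-p)(b-a)$. Hence $a=b$ and $\vv=a\uu$. Taking logarithms, the ray of positive
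multiples of $\uu$ becomes a line with direction $\one$.
\end{proof}

This completes the proof of the two theorems. We turn to the complementary
statements.

\begin{proof}[Proof of Corollary \ref{coro:stable}]
Lemma \ref{lem:shrink} with $[a,b]=[e^{-\delta},e^{\delta}]$ shows that
$\|\bb-\bg\|_\infty\le\delta$ implies $\|\ff(\bb)-\ff(\bg)\|_\infty\le\delta$.
Taking $\bg\in\mathcal S$ gives the stability. The attraction is Theorem
\ref{thm:conv}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:jacobian}]
Let $Q_{i,k}=P_{i,k}u_k/(\PP\uu)_i$, with $u_k=e^{\beta_k}$. The matrix $\QQ$
has row sums $1$ and is constant along $\mathcal S$. Also,
\[
f_k(\bb)=\beta_k-\log\Big(\frac1{N_k}\sum_{i=1}^NQ_{i,k}\Big),\qquad
\frac{\partial Q_{i,k}}{\partial\beta_\ell}
=Q_{i,k}(\delta_{k,\ell}-Q_{i,\ell}).
\]
At a fixed point $\sum_iQ_{i,k}=N_k$, and so
$J_{k,\ell}=N_k^{-1}\sum_iQ_{i,k}Q_{i,\ell}$. This proves (i).

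For the inner product $\langle\zz,\zz'\rangle=\sum_kN_kz_kz'_k$ we have
$\langle\JJ\zz,\zz'\rangle=(\QQ\zz)\cdot(\QQ\zz')$, so $\JJ$ is self-adjoint and
positive semidefinite. Therefore $E^s$, the orthogonal complement of $\one$, has
a basis of eigenvectors with eigenvalues $\mu\ge0$.

Finally, put $s_\ell=u_\ell/|\uu|$. From $Q_{i,\ell}\ge ps_\ell$ we get
$J_{k,\ell}\ge ps_\ell$, so $J_{k,\ell}=ps_\ell+(1-p)R_{k,\ell}$ with
$\mathbf R$ a stochastic matrix. Hence applying $\JJ$ multiplies
$\max_kz_k-\min_kz_k$ by at most $1-p$. This quantity is positive for
$\zz\in E^s\setminus\{\mathbf 0\}$, and so $\mu\le1-p$.
\end{proof}

\section{Numerical examples}\label{sec:examples}

The following examples are computed exactly. In all of them $N=K$ and
$N_1=\dots=N_K=1$.

\subsection{The nested intervals with $K=2$}

Let $\PP$ have rows $[\frac34,\frac14]$ and $[\frac14,\frac34]$, so that
$p=\frac14$, and let $\uu^{[0]}=[1,3]$. Then $\uu^{[1]}=[\frac53,\frac{15}7]$
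and $[a_0,b_0]=[\frac57,\frac53]$. The proof of Lemma \ref{lem:shrink} gives
$r=\frac{20}{21}$ and $[a_1,b_1]=[\frac{65}{84},\frac{125}{84}]$, which is three
quarters as long. This interval contains $1$, as well as the next two ratios,
$\frac{85}{77}$ and $\frac{85}{93}$.

\subsection{The dependence on the smallest entry}

For $0<p\le1/K$, let $\PP$ have off-diagonal entries $p$ and diagonal entries
$1-(K-1)p$. Then $\bb=\mathbf 0$ is a fixed point, $\JJ=\PP^2$, and the only
eigenvalue on $E^s$ is $(1-Kp)^2>1-2Kp$. Thus, for fixed $K$, the gap $p$ in
Lemma \ref{lem:jacobian} has the right order of magnitude.

The hypothesis $p>0$ cannot simply be dropped. If $\PP$ has rows $[1,0]$ and
$[\frac12,\frac12]$, then $T_2(\uu)=u_1+u_2>u_2$, and there is no fixed point.

\section{Conclusions}\label{sec:conclusions}

The global dynamics of the SUCPA-map follow from two facts: the interval
containing the ratios of two points shrinks by the factor $1-p$ (Lemma
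\ref{lem:shrink}), and for consecutive iterates it contains $1$ (Lemma
\ref{lem:balance}). Together they give the convergence of every orbit, and with
it the existence of a fixed point. The first alone gives the uniqueness of the
fixed line and its stability. The number of classes plays no part in the
argument.

The price of this brevity is that the bound \eqref{eq:rate} is pessimistic when
some scores are close to zero. Sharper global and asymptotic rates are available
from the theory of matrix scaling \cite{FL,Knight,Qu}, and they apply to SUCPA
through Eq.~\eqref{eq:T}.

\end{document}
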